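# Ordinal Regression Without a Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The labels in ordinal regression come with an order, but the losses used to judge predictions also need distances between labels, and these are seldom known. We determine what can be learned when the distances are never revealed. If they come from an unknown numerical scale, one deterministic rule can be within $\varepsilon$ of the best rule in a class for all scales at once. For every class this takes $\Theta((d+\ln(1/\delta))/\varepsilon^2)$ examples, where $d$ is the VC dimension of its level sets, whatever the number of labels. If the distances form an arbitrary metric that respects the order, the best possible approximation factor is exactly $3/2$. We find the whole trade-off between the two guarantees and give a learner that attains it.

## 1 Introduction

Ordinal regression is the task of predicting labels such as *mild*, *moderate* and *severe*, which are ordered but need not be numbers. Its theory usually begins by numbering the labels $1,\ldots,r$ and charging $|g(x)-y|$ for a prediction $g(x)$. This declares neighboring labels to be equally far apart, which is information that an ordinal scale does not supply [2]. The choice matters: conclusions drawn from ordinal data can be reversed by another increasing numbering [3].

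Agarwal [1] closes her study of generalization in ordinal regression with this difficulty. She observes that losses on single examples presuppose a metric on the labels, and suggests turning to the ranking of pairs when none is available. A ranking, however, does not say which label to predict. In this paper we keep the original task and withhold the metric. The learner must commit to one rule, which is then compared, under every metric, with the best rule for that metric.

### 1.1 Previous Results

For the absolute loss, Agarwal [1] proved generalization bounds for rounded regression functions and for the algorithm of Chu & Keerthi [4]. Pedregosa et al. [5] studied the consistency of convex surrogates. Another line of work reduces the problem to the binary questions "is $y>j$?" and combines the answers [6–8]. The guarantees in these works concern a loss fixed in advance.

A conditional median is optimal under every increasing numbering of the labels, and the corresponding losses are mixtures of binary ones; see Ehm et al. [9]. A restricted class usually contains no rule that is best for all these losses, although isotonic regression is an exception [10].

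Competing with a class under many losses is the subject of omniprediction [11]. For binary outcomes, Okoroafor et al. [12] obtained randomized omnipredictors whose sample complexity is optimal up to logarithmic factors, and Noarov & Roth [13] obtained deterministic ones. The work closest to ours is that of Gibbs & Tibshirani [14]. They fit one classifier per threshold and merge these into a deterministic predictor for all proper losses, again at the optimal rate up to logarithmic factors. They also note that their methods extend to quantiles. For numerical scales, then, what is new here is the exact rate and its optimality for each individual class.

General metrics raise a different issue, since they have no Bayes rule in common. Omniprediction deals with this by post-processing the prediction once the loss is known, which our setting does not allow. The nearest analogue is metric distortion in voting [15]. In particular, Feldman et al. [16] use randomized quantiles for facility location on a line. We know of no earlier result on prediction under an unknown order-respecting metric.

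### 1.2 Our Results

After setting up the problem (Section 2), we show that any $r-1$ binary classifiers, however they contradict each other, can be turned into one ordinal rule that nearly matches each classifier on its own question (Section 3). This needs only as many examples as estimating their errors does in the worst case. It yields the sample complexity of learning under an unknown scale, up to universal constants, for every class (Section 4). For real labels, the learnable classes are exactly the VC-major classes.

We then allow every metric that respects the order, including the zero-one loss. A single rule can be within a factor $\beta$ of optimal for all of them if and only if $\beta\ge 3/2$. For $\beta\in[3/2,2]$, the best factor that it can keep on numerical scales is

$$\alpha^*(\beta)=\frac{\beta^2}{4(\beta-1)}$$

(Section 5). For instance, the factors $9/8$ and $3/2$ can be had together. Finally, we show how to learn such rules, and prove that the sample size must now grow linearly with the number of labels, even for a class of two rules (Section 6).

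## 2 The Ordinal Regression Problem with an Unknown Metric

Examples $(x,y)$ are drawn independently from an unknown distribution $\mathcal D$ on $X\times[r]$, where $[r]=\{1,\ldots,r\}$ and $r\ge2$. A *rule* is a map $g:X\to[r]$. A *randomized rule* draws its label from a distribution depending on $x$, and its errors are averaged over this draw. We make the usual measurability assumptions. All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, are universal.

**Definition 1 (Compatible metrics and scales).** A metric $\rho:[r]^2\to[0,1]$ is *compatible* if $\rho(j,k)\le\rho(i,l)$ whenever $i\le j\le k\le l$. It is a *scale* if $\rho(i,j)=|\sigma(i)-\sigma(j)|$ for some nondecreasing $\sigma:[r]\to[0,1]$.

Compatibility is the Robinson condition from seriation. It holds for scales, for the zero-one loss and for truncated absolute losses. We allow distinct labels to be at distance zero. This affects no result, since mixing in a small multiple of $|i-j|$ gives a proper metric of the same kind. Write $L^\rho(g)=\mathbf E[\rho(g(x),y)]$.

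**Definition 2 (Optimality).** Let $\mathcal G$ be a class of rules. A possibly randomized rule $\hat g$ is *$(\alpha,\beta,\varepsilon)$-optimal* for $\mathcal G$ if

$$L^\rho(\hat g)\le\alpha\inf_{g\in\mathcal G}L^\rho(g)+\varepsilon\quad\text{for every scale }\rho,\tag{1}$$

$$L^\rho(\hat g)\le\beta\inf_{g\in\mathcal G}L^\rho(g)+\varepsilon\quad\text{for every compatible }\rho.\tag{2}$$

It is *$\varepsilon$-optimal on scales* if (1) holds with $\alpha=1$.

We call each $j\in[r-1]$ a *cut*. The *level sets* of a rule are $g^j=\{x:g(x)>j\}$. They form a *chain*, by which we mean a sequence of sets that decreases with $j$, and every chain defines a rule. The error of a set $B\subseteq X$ at cut $j$ is $L^j(B)=\mathbf P[\mathbf I_{\{x\in B\}}\ne\mathbf I_{\{y>j\}}]$. For a scale,

$$L^\rho(g)=\sum_{j=1}^{r-1}\big(\sigma(j+1)-\sigma(j)\big)L^j(g^j).\tag{3}$$

The weights are nonnegative, sum to at most one, and may be concentrated on any cut. Hence $\hat g$ is $\varepsilon$-optimal on scales if and only if

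$$L^j(\hat g^j)\le\inf_{g\in\mathcal G}L^j(g^j)+\varepsilon\quad\text{for every cut }j.\tag{4}$$

The learner must be allowed to leave $\mathcal G$. If $y=2$ always and $\mathcal G$ consists of the constants $1$ and $3$, then each cut is solved perfectly in $\mathcal G$, but every mixture of the two rules has error at least $1/2$ at some cut.

## 3 Reconciling Binary Classifiers

Suppose we have a classifier $h_j\subseteq X$ for each cut. The customary rule $1+\sum_j\mathbf I_{\{x\in h_j\}}$ controls the sum of the errors, but not the individual errors. For example, if $y=1$ always, $h_1=\emptyset$ and $h_2=X$, it raises the error at the first cut from zero to one. In this section we show how to preserve all the errors.

For $j\in[r]$ define the signed measure

$$\mu_j(B)=\mathbf P[x\in B,\ y\le j]-\mathbf P[x\in B,\ y>j].$$

Thus $\mu_r(B)=P(B)$, the probability that $x\in B$. We will use the following facts:

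$$L^j(B)=\mathbf P[y>j]+\mu_j(B),\qquad -P(B)\le\mu_1(B)\le\cdots\le\mu_r(B).\tag{5}$$

Let $\hat\mu_j$ be the empirical version of $\mu_j$. A sample is *$\lambda$-accurate* for a family $\mathcal B$ if $|\hat\mu_j(B)-\mu_j(B)|\le\lambda$ for all $B\in\mathcal B$ and $j\in[r]$. We begin with two standard estimates.

**Lemma 1.** *Let $\mathcal B$ be a family of subsets of $A$ with VC dimension at most $D$, where $D\ge1$. Let $P(A)\le p$ and $0<\lambda\le p$. A sample of size $m\ge C_1p(D+\ln(1/\delta))/\lambda^2$ is $\lambda$-accurate for $\mathcal B$ with probability at least $1-\delta$.*

*Proof.* We have $\mu_j(B)=2\mathcal D(B\times[j])-\mathcal D(B\times[r])$. The sets $B\times[j]$ have at most $(n+1)(en/D)^D$ traces on $n\ge D$ points, so their VC dimension is $O(D)$. By chaining, the expected supremum of their Rademacher sums over any $n$ points is $O(\sqrt{Dn})$ [17, Chapter 13].

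Let $Z=\sup_{B,j}|\hat\mu_j(B)-\mu_j(B)|$. Only examples with $x\in A$ contribute to the Rademacher sums, so symmetrization and Jensen's inequality give $\mathbf EZ=O(\sqrt{Dp/m})$. The functions being averaged are bounded by one and have variance at most $p$. By Bousquet's inequality [17, Theorem 12.5], with probability at least $1-\delta$,

$$Z\le2\,\mathbf EZ+O\Big(\sqrt{p\ln(1/\delta)/m}+\ln(1/\delta)/m\Big).$$

Since $\lambda\le p$, this is at most $\lambda$ for large enough $C_1$. □

**Lemma 2.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Let $\mathcal H_N$ consist of the sets given by formulas in $\cup,\cap,\setminus$ with at most $N$ occurrences of members of $\mathcal H$. Then $\mathcal H_N$ has VC dimension $O(dN\ln(2N))$.*

*Proof.* There are at most $12^N$ shapes of formula. If $n\ge d$ points are shattered, Sauer's lemma gives $2^n\le12^N(en/d)^{dN}$, which implies the bound. □

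The next lemma joins two chains that are defined on adjacent ranges of cuts. It is a variant of the merging step of Gibbs & Tibshirani [14].

**Lemma 3 (Splicing).** *Let $(U_j)_{u\le j\le s}$ and $(V_j)_{s<j\le v}$ be chains of subsets of $A$. The family $\{V_k\setminus U_i\}$ has VC dimension at most two. From a sample that is $\lambda$-accurate for it, one can compute a chain $(G_j)_{u\le j\le v}$ of subsets of $A$ with*

$$\mu_j(G_j)\le\mu_j(U_j)+2\lambda\quad(j\le s),\qquad\mu_j(G_j)\le\mu_j(V_j)+2\lambda\quad(j>s).$$

*Proof.* The sets $V_k\setminus U_i$ are preimages of planar quadrants with a fixed orientation, which gives the first claim.

Put $U_{u-1}=A$, $V_{v+1}=\emptyset$ and $R(i,k)=V_k\setminus U_i$. The two chains conflict on $R(s,s+1)$. We divide this set into $W_{\rm low}$ and $W_{\rm high}$ by a walk that starts at $(i,k)=(s,s+1)$ in mode *low*. While $i\ge u$ and $k\le v$, do the following.

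- Set the mode to *low* if $\hat\mu_s(R(i,k))>\lambda$, and to *high* if $\hat\mu_s(R(i,k))<-\lambda$. Otherwise keep it.
- In mode *low*, add the strip $R(i,k)\setminus R(i,k+1)$ to $W_{\rm low}$ and increase $k$ by one. In mode *high*, add the strip $R(i,k)\setminus R(i-1,k)$ to $W_{\rm high}$ and decrease $i$ by one.

At the end $R(i,k)$ is empty, so the strips partition $R(s,s+1)$. Define $G_j=U_j\cup W_{\rm high}$ for $j\le s$, and $G_j=V_j\setminus W_{\rm low}$ for $j>s$. These sets form a chain.

Let $\phi=\mu_s(R(i,k))$ along the walk. The $\mu_s$-measure of a strip is the decrease of $\phi$ in that step. By accuracy, a low step starts with $\phi\ge-2\lambda$, and a high step starts with $\phi\le2\lambda$. Moreover, $\phi>0$ when the mode changes to low, $\phi<0$ when it changes to high, and $\phi=0$ at the end.

Consider the low steps from any given time onward, grouped into maximal runs. Every run ends with $\phi\le0$. The first starts with $\phi\ge-2\lambda$, and the others start with $\phi>0$. So their strips have total $\mu_s$-measure at least $-2\lambda$. Symmetrically, the high strips from any time onward have total $\mu_s$-measure at most $2\lambda$.

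For $j>s$, the set $W_{\rm low}\cap V_j$ consists of the low strips taken once $k\ge j$. By (5),

$$\mu_j(G_j)-\mu_j(V_j)=-\mu_j(W_{\rm low}\cap V_j)\le-\mu_s(W_{\rm low}\cap V_j)\le2\lambda.$$

For $j\le s$, the set $W_{\rm high}\setminus U_j$ consists of the high strips taken once $i\le j$. Hence

$$\mu_j(G_j)-\mu_j(U_j)=\mu_j(W_{\rm high}\setminus U_j)\le\mu_s(W_{\rm high}\setminus U_j)\le2\lambda.\qquad\square$$

Splicing along a balanced tree would incur this loss $\log_2r$ times. We avoid that through a dichotomy. If a classifier cannot be improved by union or intersection with the others, it can be imposed on them. This confines the remaining work to a smaller region, where estimates are more accurate. If it can be improved many times, the gain grows linearly with the number of improvements, while the estimation error grows roughly as its square root. The gain then pays for all the remaining work.

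**Theorem 1 (Reconciliation).** *There is a deterministic algorithm with the following property. It is given $\varepsilon,\delta\in(0,1)$, sets $h_1,\ldots,h_{r-1}\subseteq X$, a bound $d\ge1$ on the VC dimension of $\{h_1,\ldots,h_{r-1}\}$, and*

$$O\!\left(\frac{d+\ln(1/\delta)}{\varepsilon^2}\right)$$

*examples. For any $\mathcal D$, with probability at least $1-\delta$, it returns a rule $g$ such that*

$$L^j(g^j)\le L^j(h_j)+\varepsilon\quad\text{for every cut }j.$$

*Given membership tests for the $h_j$, it runs in time polynomial in $r$ and the sample size.*

*Proof.* Let $\mathcal H=\{h_1,\ldots,h_{r-1}\}$. For integers $a,b\ge0$ put

$$\lambda_{a,b}=\frac{\varepsilon}{70}\Big(\frac9{10}\Big)^a100^b,\qquad p_a=\Big(\frac23\Big)^a,\qquad N_b=7001^b.$$

We describe a recursive procedure with input $(I,A,(f_j)_{j\in I},a,b)$, where $I$ is an interval of cuts. Its inputs will satisfy

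$$P(A)\le p_a,\qquad f_j\in\{A\cap B:B\in\mathcal H_{N_b}\}.\tag{6}$$

With $\lambda=\lambda_{a,b}$, it will return a chain $(G_j)_{j\in I}$ of subsets of $A$ such that

$$\mu_j(G_j)\le\mu_j(f_j)+70\lambda\qquad(j\in I).\tag{7}$$

By (5), the call $([r-1],X,(h_j),0,0)$ then proves the theorem. The depth of a call is $k=a+b$. All calls at depth $k$ share three samples $S_k,S_k',S_k''$, and all these samples are independent.

*The procedure.* If $I$ is empty or $70\lambda\ge p_a$, return $G_j=\emptyset$ for all $j\in I$. Call this a trivial call. Otherwise proceed as follows, using $S_k$ in Steps 1 and 2.

1. For each $s\in I$, start with $F_s=f_s$. Whenever some $F'\in\{F_s\cup f_j,\ F_s\cap f_j:j\in I\}$ has $\hat\mu_s(F')<\hat\mu_s(F_s)-2\lambda$, replace $F_s$ by $F'$, up to a limit of $7000$ replacements. Call $s$ *improved* if the limit is reached, and *stable* otherwise.

2. Call a stable cut $s$ *heavy* if $\hat\mu_r(F_s)\ge p_a/2$. Let $s$ be the largest heavy cut, and let $t$ be the smallest stable cut above it. If there is no heavy cut, let $t$ be the smallest stable cut. Put $I^-=\{j\in I:j\le s\}$ and $I^+=\{j\in I:j\ge t\}$, each being empty if its endpoint does not exist. Let $I^0$ be the rest of $I$. Then $t$ is not heavy, and every cut in $I^0$ is improved.

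3. Make the following calls, omitting those with an empty interval:
$$(I^-,\,A\setminus F_s,\,(f_j\setminus F_s),\,a+1,\,b),$$
$$(I^0,\,A,\,(F_j),\,a,\,b+1),$$
$$(I^+,\,F_t,\,(f_j\cap F_t),\,a+1,\,b).$$
Add $F_s$ to every set returned by the first call. Denote the resulting sets by $T_j$, $j\in I$.

4. Splice the chains on $I^-$ and $I^0$ using $S_k'$. Then splice the result with the chain on $I^+$ using $S_k''$. Both splices use the parameter $\lambda$, and a splice with an empty side is skipped.

A nontrivial call has $(27/20)^a100^b<1/\varepsilon$. So all nontrivial calls have depth at most some $K=O(\ln(1/\varepsilon))$.

*Correctness.* Assume for now that in every nontrivial call, $S_k$ is $\lambda$-accurate for

$$\{A\cap B:B\in\mathcal H_{N_{b+1}}\},\tag{8}$$

and that $S_k',S_k''$ have the accuracy that Lemma 3 requires. The family (8) contains every $F_s$, and also every difference $f_j\setminus F_s$ or $F_s\setminus f_j$ examined in Step 1.

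The cut $s$ of Step 2 is heavy and $t$ is not, so both $P(A\setminus F_s)$ and $P(F_t)$ are at most $p_a/2+\lambda\le p_{a+1}$. The first and third calls use the same formulas as their parent, and the second uses formulas at most $7001$ times as long. Thus (6) is preserved.

We prove (7) from the leaves upward. For a trivial call it follows from $\mu_j(f_j)\ge-p_a$. For a nontrivial call, stability and accuracy give, for all $j\in I$,

$$\mu_s(F_s\setminus f_j)\le3\lambda,\qquad\mu_t(f_j\setminus F_t)\ge-3\lambda.$$

Note that $70\lambda_{a+1,b}=63\lambda$ and $70\lambda_{a,b+1}=7000\lambda$. For $j\in I^-$, induction, (5) and $j\le s$ give

$$\mu_j(T_j)\le\mu_j(f_j\cup F_s)+63\lambda=\mu_j(f_j)+\mu_j(F_s\setminus f_j)+63\lambda\le\mu_j(f_j)+66\lambda.$$

For $j\in I^+$ we have $j\ge t$, and so

$$\mu_j(T_j)\le\mu_j(f_j\cap F_t)+63\lambda=\mu_j(f_j)-\mu_j(f_j\setminus F_t)+63\lambda\le\mu_j(f_j)+66\lambda.$$

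For $j\in I^0$, each replacement in Step 1 added or removed a member of (8), and therefore lowered $\mu_j(F_j)$ by more than $\lambda$. Hence

$$\mu_j(T_j)\le\mu_j(F_j)+7000\lambda\le\mu_j(f_j).$$

The two splices add at most $4\lambda$, which proves (7).

*Sample size.* Reveal the samples in the order

$$S_0,\ldots,S_K,\ S_K',S_K'',\ S_{K-1}',S_{K-1}'',\ \ldots,\ S_0',S_0''.$$

Every family for which a sample has to be accurate is determined by earlier samples. Also, (6) holds as long as no earlier requirement has failed. We may therefore apply Lemma 1 conditionally to bound the probability of a first failure.

There are at most $3^k$ calls at depth $k$, each with three requirements. Allow each requirement failure probability $\delta/6^{k+1}$. These probabilities sum to at most $\delta$. By Lemmas 1–3, a call with parameters $(a,b)$ needs samples of size

$$O\!\left(\frac{p_a}{\lambda_{a,b}^2}\Big(dN_{b+1}\ln(2N_{b+1})+\ln\frac{6^{k+1}}{\delta}\Big)\right)
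=O\!\left((k+1)\Big(\frac{200}{243}\Big)^a\Big(\frac{7001}{10000}\Big)^b\,\frac{d+\ln(1/\delta)}{\varepsilon^2}\right).$$

Both ratios are below $5/6$, and $\sum_k(k+1)(5/6)^k$ is finite. This gives the stated total.

Finally, the calls at one depth have disjoint intervals. Together they make $O(r^2)$ empirical comparisons and retain $O(r)$ new set operations. Storing the sets as a Boolean circuit over the $h_j$ gives the running time. □

*Remark.* The theorem is not special to the median. Suppose an outcome $\omega$ has costs $c_1(\omega)\le\cdots\le c_{r-1}(\omega)$ in $[-1,1]$. Draw $\xi$ uniformly from $[-1,1]$, and let $y$ be the least $j$ with $c_j(\omega)\ge\xi$, or $r$ if there is none. Then $\mu_j(B)=\mathbf E[\mathbf I_{\{x\in B\}}c_j(\omega)]$. This covers the elementary scores of [9] for quantiles and bounded means, including those used in [14].

## 4 Sample Complexity for an Unknown Scale

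Let $\mathcal H(\mathcal G)=\{g^j:g\in\mathcal G,\ j\in[r-1]\}$ be the family of all level sets, and let $d(\mathcal G)$ be its VC dimension.

**Theorem 2 (Unknown scale).** *There is a constant $c>0$ such that the following holds for every $r\ge2$, every class $\mathcal G$ with at least two rules, and all $0<\varepsilon,\delta<c$. The number of examples needed to find, for every $\mathcal D$ and with probability at least $1-\delta$, a rule that is $\varepsilon$-optimal on scales is*

$$\Theta\!\left(\frac{d(\mathcal G)+\ln(1/\delta)}{\varepsilon^2}\right).$$

*The upper bound is attained by a deterministic learner with a deterministic rule. The lower bound allows both to be randomized.*

*Proof.* Write $\mathcal H=\mathcal H(\mathcal G)$ and $d=d(\mathcal G)\ge1$.

*Upper bound.* Take a sample that is $\varepsilon/4$-accurate for $\mathcal H$ (Lemma 1 with $p=1$), and let $h_j$ minimize $\hat\mu_j$ over $\mathcal H$. Apply Theorem 1 with accuracy $\varepsilon/2$ to a fresh sample. Allow each stage failure probability $\delta/2$. The resulting rule satisfies

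$$L^j(\hat g^j)\le\inf_{h\in\mathcal H}L^j(h)+\varepsilon\quad\text{for every cut }j,\tag{9}$$

which implies (4).

*Lower bound.* Suppose $m$ examples suffice. Consider distributions whose labels lie in $\{1,r\}$, so that all the $L^j$ equal one binary error $L$. By (4),

$$\min_jL(\hat g^j)\le\inf_{h\in\mathcal H}L(h)+\varepsilon.$$

The sets $\hat g^j$ form a chain; for a randomized rule, regard its random seed as part of the instance. By Lemma 1, a further $O(1/\varepsilon^2)$ examples select one of these sets with error within $\varepsilon$ of the best, with any fixed confidence. We thus have an agnostic learner for $\mathcal H$ with excess error $2\varepsilon$. Any such learner, even an improper or randomized one, needs $\Omega(d/\varepsilon^2)$ examples [18, Chapter 5; 19, Chapter 14]. So $m\ge(c_1d-c_2)/\varepsilon^2$ for constants $c_1,c_2>0$.

Next, choose $x$ and $j$ such that two rules in $\mathcal G$ fall on opposite sides of cut $j$ at $x$. Put all the mass on $x$, with label $r$ having probability $1/2\pm2\varepsilon$ and label $1$ otherwise. A rule satisfying (4) takes the better side with probability at least $3/4$, and so reveals the sign. Distinguishing these two coins requires $m\ge c_3\ln(1/\delta)/\varepsilon^2$. This bound absorbs the term $c_2/\varepsilon^2$ in the first, and the result follows. □

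Since $r$ does not appear in the bound, we can pass to a continuum of labels. For real labels, scales are defined by nondecreasing maps $\sigma:\mathbb R\to[0,1]$, and the level sets are $\{g>t\}$ for $t\in\mathbb R$. Classes with $d(\mathcal G)<\infty$ are called VC-major [20].

**Corollary 1 (Real labels).** *Theorem 2 also holds for real labels. In particular, a class is learnable under an unknown scale if and only if it is VC-major.*

*Proof.* For the lower bound, take finitely many level sets $\{g>t\}$ that witness a given shattering, and use two labels, one below and one above all their thresholds. The proof is then unchanged.

For the upper bound, draw $O(\ln(1/\delta)/\varepsilon^2)$ labels, with distinct values $v_1<\cdots<v_r$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta$ every interval that contains none of them has probability at most $\varepsilon$. Replace each later label $y$ by the least $j$ with $v_j\ge y$, or by $r$ if there is none. Learn $\hat g$ satisfying (9), and predict $v_{\hat g(x)}$.

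For $v_j\le t<v_{j+1}$, the events $y>t$ and $y>v_j$ differ with probability at most $\varepsilon$, so the excess error at the cut $y>t$ is at most $3\varepsilon$. For $t<v_1$ or $t\ge v_r$, the error itself is at most $\varepsilon$. For each comparator $g$, cuts of the form $y\ge t$ follow by taking limits. Every scale is a mixture of such cuts. Rescaling $\varepsilon$ and $\delta$ completes the proof. □

*Example 1 (Linear threshold rules).* Let $\mathcal G$ consist of the rules that compare a linear function on $\mathbb R^n$ with $r-1$ ordered thresholds. The level sets are halfspaces, so the sample complexity is $\Theta((n+\ln(1/\delta))/\varepsilon^2)$. Thus all scales on any number of labels together cost no more examples than one binary problem.

*Example 2 (Margin bound for all scales).* Take a kernel bounded by $\kappa^2$ on the diagonal, and fix $\gamma>0$. On $m$ examples, train a separate classifier for each cut, with norm at most one and offset at most $\kappa$ in absolute value. Let $\hat e_j$ be the fraction of examples on which the $j$th classifier has margin at most $\gamma$. Any $r-1$ sets have VC dimension at most $\log_2r$, so Theorem 1 can reconcile these classifiers on $m$ further examples. The usual Rademacher margin bound [21, Chapter 26] and (3) then give, with probability at least $1-\delta$, for all scales at once,

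$$L^\rho(\hat g)\le\sum_j\big(\sigma(j+1)-\sigma(j)\big)\hat e_j+O\!\left(\sqrt{\frac{\kappa^2/\gamma^2+\ln(r/\delta)}{m}}\right).$$

Unlike the margin bound in [1], this does not require the cuts to share a score function.

## 5 Optimal Factors for Compatible Metrics

For general compatible metrics there is an obstacle even when $\mathcal D$ is known: the absolute loss calls for a median, and the zero-one loss calls for a mode. We now measure this obstacle exactly. The first lemma replaces the metric by tail events.

**Lemma 4.** *For every compatible $\rho$ there are nondecreasing maps $\pi_\tau^-,\pi_\tau^+:[r]\to[r]$, indexed by $\tau\in[0,1]$, such that for all labels $c,y,z$,*

$$\rho(c,y)=\int_0^1\Big(\mathbf I_{\{y>\pi^+_\tau(c)\}}+\mathbf I_{\{y<\pi^-_\tau(c)\}}\Big)d\tau,\tag{10}$$

$$\rho(z,y)\le\int_0^1\Big(\mathbf I_{\{\max(y,z)>\pi^+_\tau(c)\}}+\mathbf I_{\{\min(y,z)<\pi^-_\tau(c)\}}\Big)d\tau.\tag{11}$$

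*Proof.* By compatibility, the ball $\{y:\rho(c,y)\le\tau\}$ is an interval containing $c$. Let $\pi_\tau^-(c)$ and $\pi_\tau^+(c)$ be its endpoints. Then (10) is immediate.

Let $c<c'$. If $c'\le\pi_\tau^+(c)$, then $\rho(c',\pi_\tau^+(c))\le\tau$, so $\pi_\tau^+(c')\ge\pi_\tau^+(c)$. Otherwise the same conclusion follows from $\pi_\tau^+(c')\ge c'$. The argument for $\pi_\tau^-$ is symmetric.

Finally, put $l=\min(c,y,z)$ and $h=\max(c,y,z)$. Then $\rho(z,y)\le\rho(l,h)\le\rho(c,h)+\rho(c,l)$. Applying (10) to the last two terms gives (11). □

The tail events can be controlled by predicting a random quantile. The odds ratios used below also appear in the spike mechanism of [16].

**Lemma 5.** *Let $\beta\in[3/2,2]$. For every random label $y$ there is an independent random label $z$ such that, for all $t\in\{0,\ldots,r\}$,*

$$\mathbf P[\max(y,z)>t]\le\beta\,\mathbf P[y>t],\qquad\mathbf P[\min(y,z)\le t]\le\beta\,\mathbf P[y\le t],$$

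$$\mathbf P\big[\mathbf I_{\{z>t\}}\ne\mathbf I_{\{y>t\}}\big]\le\alpha^*(\beta)\min\big(\mathbf P[y\le t],\mathbf P[y>t]\big).$$

*Proof.* Put $\gamma=\beta-1\in[1/2,1]$ and $\alpha=\alpha^*(\beta)$. With $p=\mathbf P[y\le t]$ and $q=\mathbf P[z\le t]$, the three claims read

$$p(1-q)\le\gamma(1-p),\qquad(1-p)q\le\gamma p,\qquad p(1-q)+(1-p)q\le\alpha\min(p,1-p).\tag{12}$$

Define $\Psi(1)=1$, $\Psi(p)=\min\{1,\gamma p/(1-p)\}$ for $1/2\le p<1$, and $\Psi(p)=1-\Psi(1-p)$ for $p<1/2$. Since $\gamma\ge1/2$, the function $\Psi$ is nondecreasing. So $q=\Psi(p)$ defines a distribution for $z$.

The system (12) is symmetric under $(p,q)\mapsto(1-p,1-q)$ and holds at $p=1$. We may thus assume $1/2\le p<1$. Let $w=p/(1-p)\ge1$, so that $1-q=(1-\gamma w)_+$. The first inequality holds because $w(1-\gamma w)_+\le1/(4\gamma)\le\gamma$. The second says $q\le\gamma w$, which holds by definition. The left side of the third, divided by $1-p$, is

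$$1+(w-1)(1-\gamma w)_+\le1+\frac{(1-\gamma)^2}{4\gamma}=\alpha^*(\beta),\tag{13}$$

with equality at $w=(1+\gamma)/(2\gamma)$. □

**Theorem 3 (Exact trade-off).**

1. *For every $r$, every $\mathcal D$ and every $\beta\in[3/2,2]$, some randomized rule is $(\alpha^*(\beta),\beta,0)$-optimal for the class of all rules.*
2. *Let $X$ be a single point, let $y$ be uniform on $[r]$, and let $\mathcal G$ be the class of all rules. Fix $\alpha,\beta\ge1$, and suppose that for infinitely many even $r$ some randomized rule is $(\alpha,\beta,1/r)$-optimal. Then $\beta\ge3/2$, and if $\beta\le2$ then $\alpha\ge\alpha^*(\beta)$. If these rules are deterministic, then $\beta\ge2$.*

*Proof. Part 1.* At each $x$, apply Lemma 5 to the conditional distribution of $y$, and predict $z$. For any rule $g$, the first two inequalities of Lemma 5 and Lemma 4 with $c=g(x)$ give (2). The third inequality and (3) give (1).

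*Part 2.* Let $z$ be the prediction and let $\gamma=\beta-1$. For a cut $t$, put $p=t/r$ and $q=\mathbf P[z\le t]$. Consider the compatible metric in which the labels $1,\ldots,t$ are at distance zero from each other, and all other distinct pairs are at distance one. The constant $1$ has error $1-p$, whereas $z$ has error

$$1-pq-\mathbf P[z=y>t]\ge1-pq-1/r.$$

So the first inequality of (12) holds up to an additive $2/r$. Collapsing $t+1,\ldots,r$ instead gives the second, and the scale concentrated on cut $t$ gives the third, with the same tolerance.

Take $p=1/2$ and add the first two inequalities. This gives $1/2\le\gamma+4/r$, so $\beta\ge3/2$. If $z$ is deterministic, then $q\in\{0,1\}$, and one of the two inequalities gives $1\le\gamma+4/r$, so $\beta\ge2$.

Now let $1/2\le\gamma\le1$. Choose cuts for which $p/(1-p)$ tends to $w=(1+\gamma)/(2\gamma)\ge1$, and pass to a subsequence on which $q$ converges. In the limit (12) holds exactly. Hence $q\le\gamma w$ and $\alpha\ge1+(w-1)(1-q)$. By the equality case of (13), $\alpha\ge\alpha^*(\beta)$. □

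## 6 Learning Bounds for Compatible Metrics

The rule in Theorem 3 uses the conditional distribution of the label, which cannot in general be estimated. Nevertheless, the same factors can be attained from a sample, relative to a class $\mathcal G$.

Let $d_N$ be the Natarajan dimension of $\mathcal G$. This is the largest size of a set with two everywhere different labelings such that every pointwise choice between them is realized in $\mathcal G$. The proof below uses Blackwell's minimax strategy [22] with an online-to-batch conversion, as in [12], and the product update of [23]. Lemmas 4 and 5 supply the constraints and show that they can be met.

**Theorem 4 (Unknown compatible metric).** *Let $\beta\in[3/2,2]$, $\alpha=\alpha^*(\beta)$, $\eta\in(0,1]$ and $\delta\in(0,1)$. There is a learner which, for any $\mathcal D$, uses $2m$ examples and returns a randomized rule that, with probability at least $1-\delta$, is $((1+\eta)\alpha,(1+\eta)\beta,\varepsilon)$-optimal for $\mathcal G$, where*

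$$\varepsilon=O\!\left(\frac{d_N\ln(mr)+r+\ln(1/\delta)}{\eta m}\right).$$

*Proof.* Form $\mathcal G_0\subseteq\mathcal G$ by keeping one rule for each labeling of the first $m$ instances. Natarajan's lemma [21, Lemma 29.4] bounds the number of labelings of $n$ points by $(nr^2)^{d_N}$. So $|\mathcal G_0|\le(mr^2)^{d_N}$, and the disagreement sets $\{g\ne g'\}$ have at most $(2mr^2)^{2d_N}$ traces on $2m$ points. By the standard double-sampling bound for sets that miss a sample [18, Chapter 4], with probability at least $1-\delta/2$ every $g\in\mathcal G$ has a representative $g_0\in\mathcal G_0$ with

$$\mathbf P[g(x)\ne g_0(x)]=O\big((d_N\ln(mr)+\ln(2/\delta))/m\big).$$

This probability bounds $|L^\rho(g)-L^\rho(g_0)|$ for every $\rho$. It therefore suffices to compete with $\mathcal G_0$.

For each $g\in\mathcal G_0$, each nondecreasing $\pi:[r]\to[r]$ and each cut $j$, form the following pairs of functions of $(x,y,z)$:

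$$A=\mathbf I_{\{\max(y,z)>\pi(g(x))\}},\qquad B=\beta\,\mathbf I_{\{y>\pi(g(x))\}};$$

$$A=\mathbf I_{\{\min(y,z)<\pi(g(x))\}},\qquad B=\beta\,\mathbf I_{\{y<\pi(g(x))\}};$$

$$A=\big|\mathbf I_{\{z>j\}}-\mathbf I_{\{y>j\}}\big|,\qquad B=\alpha\big|\mathbf I_{\{g(x)>j\}}-\mathbf I_{\{y>j\}}\big|.$$

List them as $(A_k,B_k)$ for $k\in[K]$, where $K\le(2\cdot4^r+r)|\mathcal G_0|$. By Lemma 5, for each $x$ and each distribution of $y$, some independent $z$ has $\mathbf E[A_k-B_k]\le0$ for all $k$. By the minimax theorem, for any weights $w_k\ge0$ and any $x$ there is a distribution $Q(x)$ on $[r]$ with

$$\sum_kw_k\,\mathbf E_{z\sim Q(x)}\big[(A_k-B_k)(x,y,z)\big]\le0\quad\text{for every }y.\tag{14}$$

We can choose $Q(x)$ to depend only on $(g(x))_{g\in\mathcal G_0}$.

Let $(x_i,y_i)$, $i\in[m]$, be the remaining examples. Put $\theta=\eta/16$ and $w_{k,1}=1$. In round $i$, let $Q_i$ satisfy (14) for the weights $w_{k,i}$, and set

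$$u_{k,i}=\mathbf E_{z\sim Q_i(x_i)}\big[(A_k-B_k)(x_i,y_i,z)\big],\qquad w_{k,i+1}=w_{k,i}(1+\theta u_{k,i}).$$

Since $|u_{k,i}|\le2$, the weights stay positive. By (14) their sum never increases, so $w_{k,m+1}\le K$. The output $\hat g$ draws its label from $\frac1m\sum_iQ_i(x)$.

Let $a_{k,i}$ be the expectation of $A_k$ when $(x,y)\sim\mathcal D$ and $z\sim Q_i(x)$. Let $b_k$ be the expectation of $B_k$, which does not involve $z$. Conditionally on the earlier rounds, $u_{k,i}$ has mean $a_{k,i}-b_k$ and second moment at most $2(a_{k,i}+b_k)$. Put $\Delta_{k,i}=(1-4\theta)a_{k,i}-(1+4\theta)b_k$. Using $(1+v)^{-1}\le1-v+2v^2$ for $v\ge-1/2$, we obtain

$$\mathbf E\big[(1+\theta u_{k,i})^{-1}\mid\text{earlier rounds}\big]\le1-\theta\Delta_{k,i}\le e^{-\theta\Delta_{k,i}}.$$

Thus $w_{k,m+1}^{-1}\exp(\theta\sum_i\Delta_{k,i})$ has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\theta\sum_i\Delta_{k,i}\le\ln(2K^2/\delta)$ for all $k$. Since $(1+4\theta)/(1-4\theta)\le1+\eta$, this gives

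$$\frac1m\sum_{i=1}^ma_{k,i}\le(1+\eta)b_k+O\!\left(\frac{\ln(K/\delta)}{\eta m}\right)\quad\text{for all }k.\tag{15}$$

The left side is the expectation of $A_k$ when $z=\hat g(x)$. For a compatible $\rho$, apply (15) to the first two kinds of pairs, with $\pi=\pi_\tau^+$ and $\pi=\pi_\tau^-$ respectively. Integrating over $\tau$ and using Lemma 4 gives (2) with factor $(1+\eta)\beta$. For a scale, apply (15) to the third kind and use (3) to obtain (1) with factor $(1+\eta)\alpha$. □

Up to logarithmic factors, any fixed pair of factors strictly above the trade-off curve therefore costs $(d_N+r)/\varepsilon$ examples. Since errors are at most one, taking $\eta$ of order $\varepsilon$ attains the curve itself with $(d_N+r)/\varepsilon^2$ examples, again up to logarithmic factors.

For $d_N\ge2$, the term $d_N/\varepsilon$ is necessary, because (2) includes realizable learning under the zero-one loss [21, Chapter 29]. The term $r/\varepsilon$ has a different source: it is caused by not knowing the metric.

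**Theorem 5 (Dependence on the number of labels).** *For every $r\ge8$ there is a class $\mathcal G$ of two rules, with $d(\mathcal G)=d_N=1$, such that for any finite $\beta$ and all sufficiently small $\varepsilon,\delta$, achieving (2) with probability $1-\delta$ for every $\mathcal D$ requires $\Omega(r/\varepsilon)$ examples.*

*Proof.* Let $X=[n]$ with $n=\lfloor r/4\rfloor$. Put $g_1(i)=4i-3$ and $g_2(i)=4i$. All level sets are final segments of $X$, so $d(\mathcal G)=1$. A class of two rules has $d_N=1$.

Give each instance $i$ a deterministic label $y_i\in\{4i-2,4i-1\}$. Let $\rho_1$ collapse each interval $[4i-3,y_i]$ to a point, and put distance one between all other distinct labels. Define $\rho_2$ in the same way from the intervals $[y_i,4i]$. Both metrics are compatible, and $L^{\rho_1}(g_1)=L^{\rho_2}(g_2)=0$.

The two intervals for instance $i$ meet only in $y_i$, so $\rho_1(z,y_i)+\rho_2(z,y_i)\ge\mathbf I_{\{z\ne y_i\}}$. Hence (2) implies $\mathbf P[\hat g(x)\ne y]\le2\varepsilon$. The learner must therefore learn an arbitrary binary function on $n$ points to error $2\varepsilon$, under an arbitrary marginal distribution. This takes $\Omega(n/\varepsilon)$ examples [24]. □

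## 7 Conclusion

Ordinal labels can be predicted well without choosing a metric on them. If the unknown metric is a numerical scale, nothing is lost in accuracy, and the VC dimension of the level sets determines the sample complexity up to constants. If it is only known to respect the order, the loss is a factor of exactly $3/2$. In that case randomized prediction is necessary, and so, in the worst case, is a sample size linear in the number of labels.

We have not tried to optimize the large constants in Theorem 1, and a practical version of that algorithm would be useful. For compatible metrics, our upper and lower bounds agree up to logarithmic factors for worst-case classes and fixed factors above the trade-off curve. The exact dependence on $\varepsilon$ on the curve itself remains open.
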